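# Fractional Budget Allocation for Influence Maximization under Unknown Organic Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional influence maximization in which a user $v$ who receives a discount $y_v$ adopts a product with probability $a_vy_v+b_v$. The intercept $b_v$ is the probability of *organic* adoption, without any discount. We ask how well a firm can do if it knows nothing about the intercepts and is compared, for every intercept vector, with a firm that knows them. We determine the best ratio in four settings. For independent cascades, it is $1-1/e$ in polynomial time, the same as with known intercepts, and $3/4$ with unlimited computation. For general monotone submodular influence functions, it is $2-\sqrt2$ with polynomially many evaluations and $(1+1/e)/2$ with unlimited computation. The last constant comes from a sharp decoupling inequality: making two random sets independent preserves a $(1+1/e)/2$ fraction of the expected submodular value of their union.

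## 1 Introduction

A firm that promotes a product on a social network gives discounts to a few users, hoping that their adoption starts a cascade. Kempe et al. [10] showed that the expected size of the cascade is a submodular function of the initial adopters, so that greedy selection gives a $(1-1/e)$-approximation. Umrawal et al. [16] gave a greedy algorithm for partial discounts when the adoption probability equals the discount. Bhimaraju, Robson, Varshney, and Umrawal [2] extended the model to affine adoption probabilities $a_vy_v+b_v$.

The algorithm of [2] ranks users by slope times marginal influence, and this ranking ignores the intercepts. That is attractive, because who adopts organically depends on news, season, and other campaigns. Theorem 1 of [2] states a ratio of $1-1/e$ for all intercepts. Its proof, however, takes undiscounted users to be initially inactive, which requires $b=0$. We show that the ratio of that algorithm for general intercepts is exactly $1/2$. When $b$ is known, continuous greedy [4] restores $1-1/e-\varepsilon$. This leaves a question that does not seem to have been asked: *how well can discounts be allocated without knowing the intercepts at all?*

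The table gives the answer. Every entry is optimal, those in the first column up to an arbitrarily small $\varepsilon$.

| Influence function | Polynomial computation | Unlimited computation |
|---|---|---|
| Independent cascade | $1-1/e\approx0.632$ | $3/4$ |
| Monotone submodular | $2-\sqrt2\approx0.586$ | $(1+1/e)/2\approx0.684$ |

The first column is achieved by one allocation that works for all intercept vectors simultaneously, and the second by a lottery over allocations. Optimality of $1-1/e$ follows from [7] and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The other three limits are unconditional. Thus ignorance of the intercepts does not lower the polynomial-time guarantee for independent cascades, but it does for general submodular functions. We also show that a single allocation with ratio $1-1/e$ exists for every monotone submodular function, although finding it takes exponentially many evaluations.

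Sun et al. [14] study spontaneous adoption with known probabilities, He and Kempe [9] study uncertainty in the diffusion model, and Bienkowski et al. [3] study an unknown budget. The closest predecessor of our decoupling inequality is the correlation gap [1, 4], which yields the constant $1-1/e$. To our knowledge, the sharp constant for two random sets is new. The number $2-\sqrt2$ also occurs for the randomized core-sets of Mirrokni and Zadimoghaddam [11]. There the final solution is extracted from oversized summaries after they are pooled, whereas our firm commits its budget in advance.

Sec. 2 sets up the problem. Sec. 3 gives the algorithm, and Sec. 4 proves the decoupling inequality and the existence results. Sec. 5 constructs the matching worst-case instances, and Sec. 6 concludes.

## 2 Mathematical Model

Let $V$ be a set of $n$ users, and let $\sigma(S)$ be the expected size of the cascade started by $S\subseteq V$. We assume that $\sigma$ is monotone and submodular, that $\sigma(\emptyset)=0$, and, as in [2], that $\sigma$ can be evaluated. Write $\sigma(v)=\sigma(\{v\})$ and $\sigma(v\mid S)=\sigma(S\cup\{v\})-\sigma(S)$. We call $\sigma$ a *coverage function* if it is a nonnegative combination of functions $\mathbf 1[S\cap C\ne\emptyset]$ with $C\subseteq V$. The independent cascade and linear threshold models have this property [10].

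The firm knows the slopes $a_v>0$ and its budget $K$. We describe discounts $y$ through $x_v=a_vy_v$, so the feasible allocations form the polytope
$$X=\Big\{x\in[0,1]^V:\ \sum_{v\in V}x_v/a_v\le K\Big\}.$$
For $p\in[0,1]^V$, let $R(p)$ contain each $v$ independently with probability $p_v$. For intercepts $b\in[0,1]^V$, define
$$F_b(x)=\mathbb E\,\sigma\big(R(\min\{\mathbf 1,b+x\})\big),\qquad \mathrm{OPT}(b)=\max_{x\in X}F_b(x),$$
and fix a maximizer $x^b$. In [2], $b_v+x_v\le1$ is imposed as a constraint. A firm that does not know $b$ cannot check it, so we let any excess discount go to waste. This does not change $\mathrm{OPT}(b)$.

A possibly random allocation $x\in X$, chosen without reference to $b$, is **$\alpha$-universal** if
$$\mathbb E\,F_b(x)\ge\alpha\,\mathrm{OPT}(b)\quad\text{for all } b\in[0,1]^V.$$
We call a random allocation a *lottery*. For $x\in\mathbb R_{\ge0}^V$, write $\Pi(x)=R(\mathbf 1-e^{-x})$.

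**Lemma 1.** *For every $b$ there is a coupling of $B\sim R(b)$ and $O\sim R(x^b)$ with $\mathbb E\,\sigma(B\cup O)=\mathrm{OPT}(b)$. For every $x\in X$, taking $R(x)$ and $\Pi(x)$ independent of $B$,*
$$F_b(x)\ge\mathbb E\,\sigma(B\cup R(x))\ge\mathbb E\,\sigma(B\cup\Pi(x)).$$

*Proof.* Draw independent uniform $\theta_v\in[0,1]$, and put $B=\{v:\theta_v\le b_v\}$ and $O=\{v:\theta_v>1-x^b_v\}$. The inequalities follow from monotonicity, since $\min\{1,b_v+x_v\}\ge1-(1-b_v)(1-x_v)$ and $x_v\ge1-e^{-x_v}$. ∎

## 3 Universal algorithm with constant-factor guarantee

In this section we compute a universal allocation as an approximate stationary point of a potential. Let $H(x)=\mathbb E\,\sigma(\Pi(x))$ and $T=\sqrt2$, and set
$$\Phi(x)=\begin{cases}H(x)&\text{for coverage functions},\\[2pt] \displaystyle\int_0^{T}\frac{H(tx)}{t}\,dt&\text{for general }\sigma.\end{cases}$$
The first potential is the Poisson-rounding objective of Dughmi et al. [6]. The second is an auxiliary potential in the style of Filmus and Ward [8] and Zhang et al. [17]. Unlike the potential of [17], it looks beyond the budget, up to $\sqrt2$ times the allocation. Differentiating gives
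$$\partial_vH(x)=\mathbb E\,\sigma(v\mid\Pi(x)),\qquad -\sigma(v)\le\partial_u\partial_vH(x)\le0. \tag{1}$$

**Algorithm 1: Allocation without intercepts**

**Input:** $\sigma$, slopes $a$, budget $K$, accuracy $\varepsilon\in(0,1)$. **Output:** $x\in X$.

1. Set $x\gets0$, $\bar x_v\gets\min\{1,a_vK\}$, and $M\gets\max_v\bar x_v\sigma(v)$.
2. Repeat at most $\lceil12n^3/\varepsilon^2\rceil$ times:
   - By sampling, compute estimates $g_v$ of $\partial_v\Phi(x)$ to within $\varepsilon\sigma(v)/(4n)$.
   - Find $x'\in X$ maximizing $\langle g,x'\rangle$. This is a fractional knapsack problem.
   - If $\langle g,x'-x\rangle\le3\varepsilon M/4$, leave the loop. Otherwise set $x\gets x+\frac{\varepsilon}{2n^2}(x'-x)$.
3. Return $x$, that is, the discounts $y_v=x_v/a_v$.

**Theorem 2.** *Alg. 1 can be run with $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ operations and evaluations of $\sigma$ so that, with probability at least $1-\delta$, its output satisfies*
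$$F_b(x)\ge(\alpha-\varepsilon)\,\mathrm{OPT}(b)\quad\text{for all } b\in[0,1]^V.$$
*Here $\alpha=1-1/e$ for coverage functions and $\alpha=2-\sqrt2$ in general.*

*Proof.* We first show that $x$ is nearly stationary. By (1), $\partial_v\Phi(x)$ is the mean of a variable in $[0,T\sigma(v)]$. This variable is $\sigma(v\mid\Pi(x))$ for the first potential, and $T\sigma(v\mid\Pi(tx))$ with $t$ uniform in $[0,T]$ for the second. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\delta$. Assume that they are.

Any difference $d$ of two points of $X$ has $|d_v|\le\bar x_v\le1$, so $|\langle g-\nabla\Phi(x),d\rangle|\le\varepsilon M/4$. By (1) and $\int_0^Tt\,dt=1$, the second derivative of $\Phi$ along $d$ is at least $-n^2M$. With $\gamma=\varepsilon/(2n^2)$, each update therefore raises $\Phi$ by at least
$$\frac{\gamma\varepsilon M}{2}-\frac{\gamma^2n^2M}{2}=\frac{\varepsilon^2M}{8n^2}.$$
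Since $0\le\Phi\le TnM$ on $X$, the stopping test succeeds within the allowed number of iterations. Also $M\le\mathrm{OPT}(b)$ for every $b$, as one sees by discounting a single user. Hence the output satisfies
$$\langle\nabla\Phi(x),x^b-x\rangle\le\varepsilon\,\mathrm{OPT}(b)\quad\text{for all }b. \tag{2}$$

Now fix sets $B,O\subseteq V$. For coverage functions we claim that
$$\mathbb E\,\sigma(B\cup\Pi(x))+\langle\nabla\Phi(x),\mathbf 1_O-x\rangle\ge(1-1/e)\,\sigma(B\cup O). \tag{3}$$
By linearity, we may take $\sigma(S)=\mathbf 1[S\cap C\neq\emptyset]$. With $z=\sum_{v\in C}x_v$, the inner product equals $e^{-z}(|O\cap C|-z)$. The expectation is $1$ if $B$ meets $C$, and $1-e^{-z}$ otherwise. So if $B$ or $O$ meets $C$, the left side is at least $1-ze^{-z}\ge1-1/e$. If neither does, it equals $1-(1+z)e^{-z}\ge0$. This proves (3).

For general $\sigma$, let $G(t)=\mathbb E\,\sigma(B\cup\Pi(tx))$. This function is concave, because $G'(t)=\sum_vx_v\,\mathbb E\,\sigma(v\mid B\cup\Pi(tx))$ is nonincreasing. Monotonicity, submodularity, and (1) give
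$$\sigma(B\cup O)\le G(t)+\langle\nabla H(tx),\mathbf 1_O\rangle .$$
Integrate over $[0,T]$. Since $\nabla\Phi(x)=\int_0^T\nabla H(tx)\,dt$ and $\langle\nabla\Phi(x),x\rangle=H(Tx)\le G(T)$, we get
$$T\sigma(B\cup O)\le\int_0^TG(t)\,dt+G(T)+\langle\nabla\Phi(x),\mathbf 1_O-x\rangle .$$
Lebesgue measure on $[0,T]$ plus a unit atom at $T$ has mass $1+T$ and first moment $T^2/2+T=1+T$. Its barycenter is thus $1$, and Jensen's inequality gives
$$(1+T)\,G(1)+\langle\nabla\Phi(x),\mathbf 1_O-x\rangle\ge T\sigma(B\cup O). \tag{4}$$

Finally, average (3) or (4) over the pair $(B,O)$ of Lemma 1, for which $\mathbb E\,\mathbf 1_O=x^b$. The theorem follows from (2), Lemma 1, and $T/(1+T)=2-\sqrt2$. ∎

Since (3) and (4) hold for each fixed $B$ and $O$, the guarantee also applies to correlated organic adopters, and against a competitor who sees $B$ before choosing its seeds.

## 4 Universal allocations with unlimited computation

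Suppose for a moment that the intercepts are drawn from a known distribution. The firm can draw its own sample and use the allocation that is optimal for that sample. All that it loses is the correlation between the organic adopters and the optimal seeds. The next theorem bounds this loss. Put $\kappa=(1+1/e)/2$.

**Theorem 3 (Decoupling).** *Let $B,O$ be random subsets of $V$ with any joint distribution, and let $O'$ be a copy of $O$ independent of $B$. Then*
$$\mathbb E\,\sigma(B\cup O')\ge\kappa\,\mathbb E\,\sigma(B\cup O).$$
*For coverage functions, $\kappa$ can be replaced by $3/4$.*

*Proof.* For coverage functions, suppose that $B$ and $O$ meet a set $C$ with probabilities $p$ and $q$. The claim follows by linearity from
$$p+q-pq\ge(p+q)-\tfrac14(p+q)^2\ge\tfrac34\min\{1,p+q\}.$$

For general $\sigma$, we compare unions of arbitrarily many independent copies of the two sets.

*Step 1: an array of deficits.* Scale $\sigma$ so that $\mathbb E\,\sigma(B\cup O)=1$. Let $U_{ij}$ be the union of $i$ copies of $B$ and $j$ copies of $O$, all independent of each other and of $(B,O)$. Define
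$$\psi(i,j)=1-\tfrac12\,\mathbb E\big[\sigma(U_{ij})+\sigma(U_{ji})\big].$$
Then $\psi$ is symmetric and $\psi(0,0)=1$. It is nonincreasing and convex in each argument, because the expected marginal value of a fresh copy decreases as the union grows. Taking expectations in $\sigma(B\cup O)\le\sigma(U\cup B)+\sigma(U\cup O)-\sigma(U)$, for $U=U_{ij}$ and $U=U_{ji}$, gives
$$\psi(i+1,j)+\psi(i,j+1)\le\psi(i,j). \tag{5}$$
Replace $\psi$ by $\max\{\psi,0\}$. All these properties survive, since (5) follows from monotonicity when a term on its left is zero. It suffices to prove that $\psi(1,1)\le(1-1/e)/2$.

Symmetry and (5) give $\psi(i+1,i)\le\psi(i,i)/2$. Together with monotonicity, this yields
$$\psi(i,i-1)\le2^{-i}\qquad(i\ge1). \tag{6}$$

*Step 2: a comparison sequence.* Let $N$ be Poisson with mean $1$. For $i\ge0$, put
$$p_i=\Pr[N=i],\qquad u_i=\mathbb E(N-i+1)_+,\qquad \ell_i(j)=u_i-ju_{i+1}.$$
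The first values are $u_0=2$, $u_1=1$, $u_2=1/e$, and $u_3=3/e-1$. We have
$$u_i-u_{i+1}=\Pr[N\ge i],\qquad u_i-2u_{i+1}+u_{i+2}=p_i. \tag{7}$$
From $mp_m=p_{m-1}$ we get $u_{i+1}=\Pr[N\ge i]-i\Pr[N\ge i+1]$. The same identity, applied termwise to $u_i=\sum_{m\ge1}m\,p_{i+m-1}$, gives $u_i\ge(i+1)u_{i+1}$. In view of (7), these two facts say that
$$\ell_i(i+1)=\ell_{i+1}(i)\ge0. \tag{8}$$

For $i\ge1$, let $\lambda_i=\ell_i(i-1)/u_i\in[0,1]$. In particular, $\lambda_2=e-2$. By (8), $u_i=(i+1+\lambda_{i+1})u_{i+1}$, and hence
$$\lambda_i=\frac{2+\lambda_{i+1}}{i+1+\lambda_{i+1}},\qquad 1-\lambda_i=\frac{i-1}{i+1+\lambda_{i+1}}.$$
The first formula gives $\lambda_{i+2}\le3/(i+3)$. For $i\ge2$ it then gives
$$(i-2)\lambda_{i+1}\le\frac{(i-2)(2+\lambda_{i+2})}{i+2}\le\frac{2i-1}{i+2}<2.$$
Thus $(i-1)\lambda_{i+1}\le2+\lambda_{i+1}$, that is,
$$(1-\lambda_i)\lambda_{i+1}\le\lambda_i\qquad(i\ge2). \tag{9}$$

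*Step 3: an inequality for one row.* We claim that for $i\ge2$, every convex $g:\{0,\dots,i+1\}\to\mathbb R$ satisfies
$$g(i-1)-\lambda_ig(0)\le(1-\lambda_i)\Big[g(i+1)-\lambda_{i+1}\big(g(0)-g(1)\big)\Big]. \tag{10}$$
Both sides are linear in $g$. They agree for $g\equiv1$, and by (8) both vanish for $g=\ell_i$. So they agree on all affine functions, and we may subtract one to arrange $g(1)=g(i+1)=0$. Convexity now gives $g(i-1)\le0\le g(0)$, and (10) follows from (9).

*Step 4: combining the rows.* Let $\Delta_i=\psi(i,i-1)-\lambda_i\psi(i,0)$, and apply (10) to $g=\psi(i,\cdot)$. Here $g(i+1)=\psi(i+1,i)$ by symmetry, and $g(0)-g(1)\ge\psi(i+1,0)$ by (5). Therefore
$$\Delta_i\le(1-\lambda_i)\Delta_{i+1}\le\max\{\Delta_{i+1},0\}\qquad(i\ge2).$$
Since $\Delta_i\le2^{-i}$ by (6), it follows that $\Delta_2\le0$. Using convexity and symmetry, then $\Delta_2\le0$, and then (5), we obtain
$$2\psi(1,1)-\psi(1,0)\le\psi(2,1)\le(e-2)\psi(2,0)\le(e-2)\big(\psi(1,0)-\psi(1,1)\big).$$
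Hence $e\,\psi(1,1)\le(e-1)\psi(1,0)\le(e-1)/2$, as required. ∎

We now remove the assumption of a known distribution.

**Theorem 4.** *Every instance has a $\kappa$-universal lottery, and a $3/4$-universal lottery if $\sigma$ is a coverage function. Every instance also has a single $(1-1/e)$-universal allocation.*

*Proof.* The set $X$ is compact, the set of lotteries on $X$ is weakly compact, and each $b$ imposes a closed condition. So it suffices to treat a finite set $\mathcal B$ of intercept vectors. Given a distribution $\mu$ on $\mathcal B$, draw $b\sim\mu$ and then $(B,O)$ as in Lemma 1. Thus $\mathbb E\,\sigma(B\cup O)=\mathbb E\,\mathrm{OPT}(b)$.

If $b'\sim\mu$ is drawn independently, then $R(x^{b'})$ is an independent copy of $O$. Lemma 1 and Theorem 3 give
$$\mathbb E\big[F_b(x^{b'})-\kappa\,\mathrm{OPT}(b)\big]\ge0.$$
Consider the finite zero-sum game in which the firm chooses $b'$, nature chooses $b$, and the payoff is the expression in brackets. Every mixed strategy of nature has a response with nonnegative payoff, so the minimax theorem supplies the lottery. The coverage case is identical, with $3/4$ in place of $\kappa$.

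For the last claim, let $x=x(\mu)=\sum_b\mu_bx^b\in X$, so that $x_v=\Pr[v\in O]$. We use the Poisson-clock argument behind the correlation gap [4]. Let $U_t$ be the union of $\Pi(tx)$ and a $\mathrm{Poisson}(t)$ number of copies of $B$, all independent of each other and of $(B,O)$. Then
$$\frac{d}{dt}\mathbb E\,\sigma(U_t)=\mathbb E\big[\sigma(U_t\cup B)-\sigma(U_t)\big]+\sum_vx_v\,\mathbb E\,\sigma(v\mid U_t)\ge\mathbb E\,\sigma(B\cup O)-\mathbb E\,\sigma(U_t).$$
It follows that $\mathbb E\,\sigma(U_1)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}(b)$. The expected value of the union is concave in the number of copies of $B$, so $\mathbb E\,\sigma(B\cup\Pi(x))\ge\mathbb E\,\sigma(U_1)$. By Lemma 1, every $\mu$ therefore belongs to the closed set
$$\Gamma_b=\{\nu:\ F_b(x(\nu))\ge(1-1/e)\,\mathrm{OPT}(b)\}$$
for some $b$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed subsets of a simplex with this property have a common point $\nu$. The allocation $x(\nu)$ is the one required. ∎

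## 5 Worst-case instances

In this section we determine the ratio of the algorithm of [2] and show that no entry of the table can be improved.

**Discrete greedy.** The algorithm of [2] repeatedly adds to a set $S$ the user maximizing $a_v\sigma(v\mid S)$. It gives that user the discount $(1-b_v)/a_v$, or the remaining budget if that is smaller.

**Proposition 5.** *The worst-case ratio of this algorithm is exactly $1/2$, already for independent cascades.*

*Proof.* If some budget is left over, every user adopts and the output $x$ is optimal. Otherwise, let $S$ be the set chosen before the last iteration, and let $\rho=\max_va_v\sigma(v\mid S)$. Every chosen user $v$ had marginal value at least $\rho/a_v$ when chosen, and adopts with probability at least $a_vy_v$. Hence $F_b(x)\ge\rho K$. All users in $S$ adopt with certainty, so
$$\mathrm{OPT}(b)\le\mathbb E\,\sigma(R(b)\cup S)+\sum_vx_v^b\,\sigma(v\mid S)\le F_b(x)+\rho K\le2F_b(x).$$

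For tightness, take two disjoint directed cycles of lengths $m+1$ and $m$, with all edge probabilities and slopes equal to $1$, and $K=1$. Let $b_v=m^{-1/2}$ on the longer cycle and $b_v=0$ on the shorter. The algorithm spends $1-m^{-1/2}$ on the longer cycle and obtains at most $m+1+\sqrt m$. Spending everything on one user of the shorter cycle gives at least $m+(m+1)(1-e^{-\sqrt m})$. ∎

**Unlimited computation.** The next instances also show that both constants in Theorem 3 are sharp, since better constants would give better lotteries through the proof of Theorem 4.

**Theorem 6.** *For every $\varepsilon>0$, some independent cascade instance has no $(3/4+\varepsilon)$-universal lottery, and some monotone submodular instance has no $(\kappa+\varepsilon)$-universal lottery.*

*Proof.* For the first claim, take two isolated users, unit slopes, and $K=1$. For $b=(1,0)$ and $b=(0,1)$ the optimum is $2$, while an allocation obtains $1+x_2$ and $1+x_1$, respectively. These sum to at most $3$.

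For the second claim, define
$$\psi^*(i,j)=\tfrac12\ell_i(j)\ \text{ if } j\le i+1,\qquad \psi^*(i,j)=\tfrac12\ell_j(i)\ \text{ if } i\le j+1.$$
By (8), this array is well defined, symmetric, and nonnegative. It has $\psi^*(0,0)=1$, $\psi^*(1,0)=1/2$, and $\psi^*(1,1)=1-\kappa$. For $j\le i$,
$$\psi^*(i,j)-\psi^*(i,j+1)=\tfrac12u_{i+1}\ge\psi^*(i+1,j).$$
So (5) holds everywhere by symmetry, and $\psi^*$ is nonincreasing. Consider the second difference in the first argument, centered at $i\ge1$. It vanishes for $i\le j$. For $i>j$, it equals $\frac12(p_{i-1}-jp_i)=\frac12(i-j)p_i\ge0$ by (7). Thus $\psi^*$ is convex in each argument.

Let $V$ have two sides, $\{c_1,\dots,c_m\}$ and $\{d_1,\dots,d_m\}$. Set $\sigma(S)=1$ if $S$ contains a matched pair $\{c_k,d_k\}$. Otherwise set $\sigma(S)=1-\psi^*(i,j)$, where $i$ and $j$ count the members of $S$ on the two sides. This function is monotone. For distinct $v,w\notin S$, we check that
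$$\sigma(S\cup\{v\})+\sigma(S\cup\{w\})\ge\sigma(S)+\sigma(S\cup\{v,w\}).$$

- If $S\cup\{v\}$ or $S\cup\{w\}$ contains a matched pair, this follows from monotonicity and $\sigma\le1$.
- Otherwise, if $v$ and $w$ lie on different sides, it follows from (5) and $\sigma\le1$.
- In the remaining case, none of the four sets contains a matched pair, and it follows from convexity.

Give each $d_k$ slope $1$ and each $c_k$ slope $1/m$, and let $K=1$. For $b=\mathbf 1_{\{c_k\}}$, discounting $d_k$ shows that $\mathrm{OPT}(b)=1$. For any $x\in X$, submodularity gives
$$F_b(x)\le\tfrac12+\big(\kappa-\tfrac12\big)\sum_{j\neq k}x_{d_j}+x_{d_k}+\sum_jx_{c_j}\le\kappa+x_{d_k}+\frac1m .$$
The average of this bound over $k$ is at most $\kappa+2/m$. Take $m>2/\varepsilon$. ∎

**Polynomial computation.** With $b=0$, unit slopes, and integer $K$, pipage rounding [5] turns an allocation into $K$ seeds without loss in expectation. Choosing seeds under independent cascades is NP-hard to approximate within $1-1/e+\varepsilon$ [7, 10]. So Theorem 2 is optimal for that model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

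For general $\sigma$ we hide two sets. The optimal seeds $O$ are unusually valuable together, as in Nemhauser and Wolsey [12]. The organic adopters $B$ are unusually weak together, as in Svitkina and Fleischer [15]. Knowing $B$ would expose $O$, but an algorithm that knows neither finds neither.

**Theorem 7.** *Fix $\varepsilon>0$. A randomized algorithm whose output is $(2-\sqrt2+\varepsilon)$-universal for every monotone submodular $\sigma$ needs $2^{\Omega(n)}$ evaluations of $\sigma$ in the worst case, even with unit slopes.*

*Proof.* With $T=\sqrt2$ and $c=1-1/\sqrt2$, define
$$Q(t)=\begin{cases}c(1+T-t),&0\le t\le T,\\ c\,e^{T-t},&t\ge T,\end{cases}\qquad D(t)=\frac c2(T-t)_+^2,\qquad J=Q+D.$$
The functions $Q$ and $D$ are nonnegative, nonincreasing, convex, and continuously differentiable. Moreover,
$$J'=-Q,\qquad J(0)=1,\qquad Q(1)=\sqrt2-1.$$

Let $\delta=1/r$ for a large integer $r$. Choose an integer $L\ge2$ with $J(L-1)\le\delta$, let $m=2Lr$, and let $k$ be large. Take disjoint sets $V_1,V_2$ of sizes $mk$ and $mrk$, and let $V=V_1\cup V_2$. Choose independent uniformly random subsets $O\subseteq V_1$ and $B\subseteq V_2$ of sizes $k$ and $rk$. For $S\subseteq V$, put
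$$t=\frac{|S\cap(V_1\setminus O)|}{k},\quad o=\frac{|S\cap O|}{k},\quad s=\frac{|S\cap(V_2\setminus B)|}{rk},\quad\beta=\frac{|S\cap B|}{rk},$$
and $\tau=t+\min\{o,\delta\}$. Define
$$W=\big(1-(o-\delta)_+\big)Q(\tau)+D(\tau),\qquad A=(1-o)\,Q(t+\delta),$$
$$h_1=\big(1-s-\min\{\beta,\delta\}\big)_+,\qquad h_2=(1-s-\beta)_+ .$$
The influence function is $\sigma=\min\{1-\Psi,\,1-\delta\}$, where
$$\Psi=Ah_1+(W-A)h_2=Wh_2+A(h_1-h_2). \tag{11}$$

*Submodularity.* Using $J'=-Q$, we compute
$$-\partial_oW=Q(\tau),\qquad-\partial_tW=\big(1-(o-\delta)_+\big)|Q'(\tau)|+|D'(\tau)|,$$
$$-\partial_oA=Q(t+\delta),\qquad-\partial_tA=(1-o)\,|Q'(t+\delta)|.$$
All four expressions are nonnegative and nonincreasing in $t$ and $o$. So $W$ and $A$ are nonincreasing supermodular functions of $S\cap V_1$. Since $\tau\le t+\delta$, the function $W-A$ is nonnegative and nonincreasing. The functions $h_1\ge h_2\ge0$ are nonincreasing and supermodular in $S\cap V_2$, because $1-h_1$ and $1-h_2$ are truncations of monotone submodular functions.

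The first form in (11) shows that $\Psi$ is nonincreasing. Now consider its second difference with respect to two users.

- If both lie in $V_1$, it is nonnegative by the second form in (11).
- If both lie in $V_2$, it is nonnegative by the first form.
- If one lies in each part, the first form writes it as a sum of two products, each of two nonpositive first differences.

Hence $\sigma$ is monotone and submodular. Also $\sigma(\emptyset)=1-J(0)=0$.

*Indistinguishability.* The function
$$\sigma_0(S)=\min\{1-J(t+o)(1-s-\beta)_+,\ 1-\delta\}$$
depends only on $|S\cap V_1|$ and $|S\cap V_2|$. Fix $S$. If $t+o\ge L$, then $\Psi\le W\le J(L-1)\le\delta$. If $s+\beta\ge L$, then $h_1=h_2=0$. In both cases $\sigma(S)=\sigma_0(S)=1-\delta$.

Otherwise $\mathbb E\,o$ and $\mathbb E\,\beta$ are at most $L/m=\delta/2$. By Hoeffding's inequality for sampling without replacement [13], we have $o,\beta\le\delta$ except with probability $2e^{-k\delta^2/2}$. In that event $h_1=h_2$ and $W=J(t+o)$, so again $\sigma(S)=\sigma_0(S)$.

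Suppose that an algorithm makes at most $e^{k\delta^2/4}$ evaluations. Run it on $\sigma_0$ with unit slopes and $K=k$. Its queries and its output $x$ are independent of $(O,B)$. For large $k$, a union bound shows that its run on $\sigma$ with the same random bits is identical, except with probability $\delta$.

*Value of the output.* Let $b=\mathbf 1_B$. At $S=B\cup O$ we have $A=h_2=0$, so $\mathrm{OPT}(b)=1-\delta$. At $S=B\cup R(x)$ we have $\beta=1$. Averaging over all randomness,
$$\mathbb E\,t\le1,\qquad\mathbb E\,o\le1/m\le\delta,\qquad\mathbb E\,s\le\delta.$$
Since $Q\le1$ and $|Q'|\le1$,
$$\sigma(S)\le1-(1-o)\,Q(t+\delta)\,(1-s-\delta)_+\le1-Q(t)+o+s+2\delta .$$
As $Q$ is convex and nonincreasing, $\mathbb E\,Q(t)\ge Q(1)$. Allowing for the event that the two runs differ, the expected influence of the algorithm is at most $2-\sqrt2+5\delta$. For some fixed $(O,B)$, its ratio is therefore at most $(2-\sqrt2+5\delta)/(1-\delta)$. This is below $2-\sqrt2+\varepsilon$ for small $\delta$, and $n=\Theta(k)$. ∎

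**Discussion.** The functions in Theorems 6 and 7 do arise from diffusion processes. In the general threshold model of [10], add many followers, each with all of $V$ as in-neighbors and with $\sigma$ as its threshold function. The expected fraction of followers activated by $S\subseteq V$ is then $\sigma(S)$. The gap between the two rows of the table is therefore a difference between diffusion models.

## 6 Conclusion

We determined how well discounts can be allocated when organic adoption is unknown. The optimal ratios are $1-1/e$ and $3/4$ for independent cascades, and $2-\sqrt2$ and $(1+1/e)/2$ for monotone submodular influence, with polynomial and unlimited computation respectively. One remaining question is the best ratio of a single allocation with unlimited computation, which for general $\sigma$ lies between $1-1/e$ and $(1+1/e)/2$ by Theorems 4 and 6. Another is the sharp decoupling constant for three or more random sets.
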